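# $C^k$ SYMMETRIC MATRIX REALIZATIONS OF SMOOTH CURVES OF REAL-ROOTED POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

A *real-rooted family* is a monic polynomial of degree $n$ whose coefficients depend on parameters and whose roots are all real. We prove that, for each finite $k$, every sufficiently smooth family with one parameter is the characteristic polynomial of a $C^k$ curve of real symmetric matrices. The number of derivatives we require is finite but very large. A pointwise version, a Taylor formula with symmetric matrix coefficients, holds under the sharp hypothesis $C^{nk-1,1}$. For $C^{2n-1,1}$ families with any number of parameters, we deduce that convex symmetric functions of the roots are semiconvex, and we obtain a chain rule for the Clarke generalized gradient which is exact for regular functions. We also show that a $C^k$ symmetric function of the roots is $C^k$ when the coefficients are $C^{\max(n,k)}$.

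*Key words.* Spectral functions, hyperbolic polynomials, determinantal representations, perturbation of roots, semiconvexity, Clarke derivative.

## 1. Introduction and notation.

Symmetric functions of the eigenvalues of a symmetric matrix behave much better than the eigenvalues themselves. They inherit convexity (Fan 1949, Davis 1957). They also inherit differentiability, and their generalized gradients are given by a simple formula (Lewis 1996). For higher derivatives, see Ball (1984), Šilhavý (2000), Lewis and Sendov (2001), and Grabovsky, Hijab and Rivin (2003).

Polynomials with only real roots also arise where no symmetric matrix is given: in hyperbolic programming, as symbols of hyperbolic differential equations, and from nonsymmetric matrices with real spectrum. We show that, along a smooth enough curve, reality of the roots forces a symmetric matrix to exist. We then develop the calculus of symmetric functions of the roots.

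A *real-rooted family* of degree $n$ on a set $\Omega\subset\mathbb R^p$ is a polynomial
$$P(x,t)=t^n+a_1(x)t^{n-1}+\cdots+a_n(x)$$
with real roots $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$ for each $x$ in $\Omega$. Its smoothness class is that of its coefficients. The class $C^{j,1}$ consists of the functions with locally Lipschitz derivatives of order $j$. We write $\lambda(x)$ for the vector of roots, and $\sigma_j=\lambda_1+\cdots+\lambda_j$. For a real symmetric matrix $A$, the vector of ordered eigenvalues is $\lambda(A)$ and the operator norm is $|A|$. Scalars are identified with multiples of the identity. A *realization* of $P$ is a map $A$ into the $n\times n$ real symmetric matrices with $\det(t-A(x))=P(x,t)$.

Our main result is the following.

**THEOREM 1.1.** *For all positive integers $n$ and $k$ there is an integer $r=r(n,k)$ such that every real-rooted family of degree $n$ and class $C^r$ on an open interval has a realization of class $C^k$.*

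A diagonal realization is just a parametrization of the roots, and these have been studied at length (see Parusiński and Rainer 2023). The ordered roots of a $C^{n-1,1}$ family are locally Lipschitz (Bronshtein 1979). On an interval, the roots can be chosen $C^1$ for a $C^n$ family and twice differentiable for a $C^{2n}$ family (Colombini, Orrù and Pernazza 2012). For a $C^\infty$ family they can be chosen $C^\infty$ if no two have contact of infinite order (Alekseevsky et al. 1998). Without that condition there may be no $C^{1,\alpha}$ choice for any $\alpha>0$ (Bony et al. 2006). Theorem 1.1 says that this obstruction disappears, to every finite order, once the eigenvectors may turn.

Two earlier results are closest to ours. Hanselka (2017) proved that a family with polynomial coefficients has a polynomial realization, extending the solution of the Lax conjecture (Helton and Vinnikov 2007; Lewis, Parrilo and Ramana 2005). We rely on his theorem. Bony (2005) proved that a nonnegative $C^{2k}$ function of one variable is a sum of two squares of $C^k$ functions. This is the case $n=2$ of Theorem 1.1, with $r=2k$. To our knowledge the theorem is new whenever $n\ge3$ and $k\ge2$.

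Our value of $r$ is enormous. We show that $r\ge nk$ is necessary, but we do not prove that $nk$ suffices, and we make no claim for $k=\infty$. We do obtain the sharp hypothesis for a pointwise version.

**THEOREM 1.2.** *Let $P$ be a real-rooted family of degree $n$ and class $C^{nk-1,1}$ on $[-2,2]$, and let $M$ bound the derivatives of orders $0,\dots,nk$ of its coefficients. For each $x_0$ in $[-1,1]$ there are real symmetric matrices $A_0,\dots,A_{k-1}$ of norm at most $C$ such that*
$$\Big|\lambda(x)-\lambda\Big(\sum_{j=0}^{k-1}(x-x_0)^jA_j\Big)\Big|\le C|x-x_0|^k\qquad(-1\le x\le1),\tag{1.3}$$
*where $C$ depends only on $n$, $k$ and $M$.*

The case $k=1$ is Bronshtein's theorem, so (1.3) extends that theorem to all orders.

With several parameters a differentiable realization may not exist, but the calculus survives. In the next three results $\Omega$ is open in $\mathbb R^p$, and *symmetric* means invariant under permutations of the variables.

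**THEOREM 1.4.** *Let $P$ be a real-rooted family of degree $n$ and class $C^{\max(n,k)}$ on $\Omega$. If $f$ is symmetric and $C^k$ on a symmetric open set containing $\lambda(\Omega)$, then $f\circ\lambda$ is $C^k$.*

The usual argument writes $f$ as a $C^k$ function of the elementary symmetric polynomials, which in general requires $f$ to be $C^{nk}$ (Barbançon 1972). Theorem 1.4 loses no derivatives of $f$.

A function $F$ is *semiconvex* if, near each point, $F(x)+C|x|^2$ is convex for some $C$.

**THEOREM 1.5.** *Let $P$ be a real-rooted family of degree $n$ and class $C^{2n-1,1}$ on $\Omega$. If $f:\mathbb R^n\to\mathbb R$ is symmetric and convex, then $f\circ\lambda$ is semiconvex. In particular each $\sigma_j$ is semiconvex, and each $\lambda_j$ is locally a difference of convex functions.*

For homogeneous polynomials hyperbolic in the sense of Gårding, convexity was proved by Bauschke et al. (2001), and Rainer (2022) used it to study the regularity of the roots. Theorem 1.5 needs no algebraic structure. It leads to the following chain rule, in which $\partial$ is the generalized gradient and *regular* is meant in the sense of Clarke (1983).

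**THEOREM 1.6.** *Let $P$ be as in Theorem 1.5, and let $f$ be symmetric and Lipschitz near $\mu=\lambda(x)$. Let $G$ be the set of $\gamma$ in $\partial f(\mu)$ with $\gamma_j\ge\gamma_{j+1}$ whenever $\mu_j=\mu_{j+1}$. Then, with $\gamma_{n+1}=0$,*
$$\partial(f\circ\lambda)(x)\subset\bigcup_{\gamma\in G}\ \sum_{j=1}^n(\gamma_j-\gamma_{j+1})\,\partial\sigma_j(x).\tag{1.7}$$
*The right-hand side is compact and convex. If $f$ is regular at $\mu$, then $f\circ\lambda$ is regular at $x$ and equality holds.*

Sections 2 and 3 prove Theorems 1.2 and 1.1. Sections 4 and 5 develop the calculus, and we end with examples showing the limits of the results.

## 2. The pointwise case.

We start from the following known theorem.

**THEOREM 2.1** (Hanselka 2017). *Suppose that $Q\in\mathbb R[x,t]$ is monic in $t$ and that $Q(x,\cdot)$ has only real roots for every real $x$. Then $Q=\det(t-B(x))$ for a symmetric matrix $B$ with entries in $\mathbb R[x]$.*

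Polynomial approximation may destroy reality of the roots. We restore it with the operator of Nuij (1968). The next lemma, and the idea of combining it with Taylor approximation, come from Wakabayashi (1986).

**LEMMA 2.2.** *Let $h$ be a monic polynomial of degree $n$ with real roots, and let $\epsilon$ be real. The roots of $(1+\epsilon\partial_t)^{n-1}h$ are real, are at least $c_0|\epsilon|$ apart, where $c_0=(2n+1)^{-n}$, and lie within $n^2|\epsilon|$ of the corresponding roots of $h$.*

PROOF. By scaling, take $\epsilon=1$. Rolle's theorem for $e^th$ shows that the roots $\mu_i$ of $h+h'$ satisfy $\lambda_1\ge\mu_1\ge\cdots\ge\lambda_n\ge\mu_n$. Since $\sum(\lambda_i-\mu_i)=n$, each root moves by at most $n$.

If $i=n$ or $\lambda_i>\lambda_{i+1}$, then $\sum_j(\lambda_j-\mu_i)^{-1}=1$. For $i=n$ this gives $\lambda_n-\mu_n\ge1$. If $\lambda_i-\lambda_{i+1}\ge c$ with $0<c\le1$, it gives
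$$(\lambda_i-\mu_i)^{-1}\le1+n(\mu_i-\lambda_{i+1})^{-1},$$
whence $\lambda_i-\mu_i\ge c/(2n+1)$. Now $\mu_{i-1}-\mu_i\ge\lambda_i-\mu_i$. So if the last $j$ gaps of $h$ are at least $c$, the last $j+1$ gaps of $h+h'$ are at least $c/(2n+1)$. Apply this $n-1$ times. □

**PROPOSITION 2.3.** *Let $w$ be a monic polynomial of degree $l\ge1$ with all zeros in $[-R,R]$. Let $P$ be a real-rooted family of degree $n$ and class $C^{nl-1,1}$ on $\mathbb R$, whose coefficients have derivatives of orders $0,\dots,nl$ bounded by $M$. Then there is a real symmetric matrix polynomial $B$, with degree and coefficients bounded by $C=C(n,l,M,R)$, such that*
$$|\lambda(B(x))-\lambda(x)|\le C|w(x)|\qquad(|x|\le R).$$

PROOF. Form $Q$ by replacing each coefficient of $P$ by its Hermite interpolant at the zeros of $w^n$, counted with multiplicity. By the remainder formula, the coefficients of $Q-P$ are bounded by $M|w(x)|^n$ on all of $\mathbb R$. For a constant $K\ge1$, put
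$$\epsilon(x)=Kw(x)(1+w(x)^2)^n,\qquad T=(1+\epsilon(x)\partial_t)^{n-1}.$$

Fix $x$ with $w(x)\ne0$, and let $\mu_i$ be the roots of $TP$. At the points $t=\mu_i\pm c_0|\epsilon|/3$, Lemma 2.2 gives $|TP|\ge(c_0|\epsilon|/3)^n$ and $|t|\le C(1+|\epsilon|)$. Since $Q-P$ has degree less than $n$ in $t$, at these points
$$\frac{|T(Q-P)|}{|TP|}\le\frac{C|w|^n(1+|\epsilon|)^{n-1}}{|\epsilon|^n}\le\frac{C(1+|w|)^{n-1}}{K(1+w^2)^n},$$
with $C$ independent of $K$. Choose $K$ to make this less than $1$ for all $x$. Then $TQ$ changes sign on each of the $n$ disjoint intervals $|t-\mu_i|\le c_0|\epsilon|/3$. Its roots are therefore real and within $C|\epsilon|$ of those of $P$. Where $w(x)=0$ we have $TQ=P$.

Theorem 2.1 now gives $TQ=\det(t-B(x))$. Since $B$ is symmetric, $|B(x)|\le C(1+|\epsilon(x)|)$ on $\mathbb R$. This bounds the degree of $B$, and hence its coefficients. □

Fix a smooth function $\chi:\mathbb R\to[-2,2]$ of compact support with $\chi(x)=x$ on $[-1,1]$. A family $P$ on $[-2,2]$ gives a family $P(\chi(x),t)$ on $\mathbb R$. Bounds on the derivatives increase by at most a constant factor, and lower bounds on the gaps between roots are preserved.

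PROOF OF THEOREM 1.2. Apply Proposition 2.3 to $P(\chi(x),t)$ with $w=(x-x_0)^k$. Replace $B$ by its Taylor polynomial of degree $k-1$ at $x_0$, and use the Lipschitz continuity of the eigenvalues of symmetric matrices. □

## 3. The global case.

The matrices in Theorem 1.2 at different points need not fit together. We shall instead choose one matrix polynomial which is accurate at several points at once. Away from those points we correct it in small blocks, and each correction is a rescaled copy of the original problem.

For a compact interval $J$, let $|J|$ be its length and $sJ$ the concentric interval of length $s|J|$. We use the norms
$$\|u\|_{j,J}=\max_{0\le i\le j}|J|^i\sup_J|u^{(i)}|,$$
which are unchanged by affine changes of variable. With constants depending only on $j$, they satisfy $\|uv\|_{j,J}\le C\|u\|_{j,J}\|v\|_{j,J}$ and the standard interpolation inequalities
$$\|u\|_{j,J}\le C\big(\|u\|_{0,J}+|J|^j\sup_J|u^{(j)}|\big),\qquad \|u\|_{j,J}^2\le C\|u\|_{0,J}\|u\|_{2j,J}.\tag{3.1}$$

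The first lemma is a construction from Kato (1982).

**LEMMA 3.2.** *Let $\Pi_i$ be $C^j$ curves of orthogonal projections in $\mathbb R^n$ which sum to the identity, with $j\ge1$ and $\|\Pi_i\|_{j,J}\le M$. There is a $C^j$ curve $U:J\to SO(n)$ with $\|U\|_{j,J}\le C(n,j,M)$ such that the matrices $U^T\Pi_iU$ are constant projections onto consecutive groups of coordinates.*

PROOF. The matrix $K=\sum\Pi_i'\Pi_i$ is skew-symmetric, and $\Pi_i'=K\Pi_i-\Pi_iK$. Solve $U'=KU$ with a suitable initial frame. □

Next we show that two realizations can be joined with no loss of derivatives.

**LEMMA 3.3.** *Let $A$ and $B$ be $C^k$ realizations on $J$ of the same family with simple roots, where $k\ge1$ and $\|A\|_{k,J},\|B\|_{k,J}\le M$. There is a $C^k$ realization $D$, equal to $A$ near the left endpoint and to $B$ near the right endpoint, with $\|D\|_{k,J}\le C(n,k)M$.*

PROOF. We use induction on $n$, the case $n=1$ being trivial. Subtracting the mean of the roots and rescaling, we may assume that both traces vanish and that $|J|=M=1$.

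The function $|A|=|B|$ is positive and at most $1$. By continuity there is an interval $I\subset J$ with $\sup_I|A|=|I|^k$. Then (3.1) gives $\|A\|_{k,I},\|B\|_{k,I}\le C|I|^k$.

Where the supremum is attained, some two consecutive roots are at least $|I|^k/n$ apart. Hence on an interval $I'\subset I$ of length $c|I|$, a fixed circle of radius at most $C|I|^k$ separates the roots into two nonempty groups and stays at distance at least $c|I|^k$ from them. Integrating the resolvents around this circle shows that the corresponding spectral projections of $A$ and $B$ have $\|\cdot\|_{k,I'}$-norm at most $C$. By Lemma 3.2,
$$A=U(A_1\oplus A_2)U^T,\qquad B=V(B_1\oplus B_2)V^T\quad\text{on }I'.$$

Join $A_i$ to $B_i$ on $I'$ by induction, obtaining $D_i$. Join $U$ to $V$ by a curve $W$ in $SO(n)$ with $\|W\|_{k,I'}\le C$. To do this, reparametrize $U$ so that it comes to rest in the first third of $I'$, treat $V$ likewise in the last third, and connect the two values by a smoothly reparametrized shortest geodesic.

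Put $D=W(D_1\oplus D_2)W^T$ on $I'$, and extend it by $A$ on the left and $B$ on the right. On $I'$ we have $|D^{(j)}|\le C|I|^{k-j}\le C$ for $j\le k$. □

Now fix $n\ge2$ and $k\ge1$, and set
$$N=\tfrac12n(n-1),\quad b=4N(k+1),\quad L=b^N+1,\quad m=n(k+2)b^N,\quad r=nmL^N.$$
Until the proof of Theorem 1.1, the positive constants $c,C,c_1,\dots$ depend only on $n$ and $k$. Call a real-rooted family on $\mathbb R$ *normalized* if it has degree at most $n$, is of class $C^r$, and its coefficients have derivatives of orders $0,\dots,r$ bounded by $1$. Its roots then lie in $[-2,2]$.

We say that $\delta\in(0,1/2)$ *separates* on an interval $J$ if no distance $|\lambda_i(y)-\lambda_j(y)|$, for $y$ in $J$, lies in $(\delta^{2k+2},\delta)$. By continuity the indices then fall into *clusters*, independent of $y$. Roots in the same cluster are within $\delta^{2k+2}$ of each other, and roots in different clusters are at least $\delta$ apart.

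The next lemma selects the interpolation points. Their number is bounded, although the roots may cross infinitely often.

**LEMMA 3.4.** *Given a normalized family and a point $x_0$, there is a set $Z\ni x_0$, of diameter at most $C$ and with at most $L^N$ elements, having the following property. Write $d(x)=\operatorname{dist}(x,Z)$. Whenever $0<d(x)\le c$, some $\delta$ with $d(x)^{b^N}\le\delta\le d(x)$ separates on*
$$J_x=[x-d(x)/4,\ x+d(x)/4].$$

PROOF. List the distances between pairs of roots as $D_1\ge\cdots\ge D_N$, adding zeros if the degree is less than $n$. Let $e_q$ be the $q$th elementary symmetric function of $D_1^2,\dots,D_N^2$. It is nonnegative and is a polynomial in the coefficients of the family, so its derivatives up to order $L$ are bounded. Put
$$\rho_q(z)=\max_{0\le j<L}|e_q^{(j)}(z)|^{1/(L-j)}\le C.$$

Call $z$ *$q$-critical* if $e_q'(z)=0$ and $e_q(z)<\rho_q(z)^L$. At such a point the maximum defining $\rho=\rho_q(z)$ is attained at some $j\ge2$. Taylor's formula gives $|e_q^{(j+1)}|\le C\rho^{L-j-1}$ within distance $\rho$ of $z$, so $e_q^{(j)}$ has no zero within distance $c_1\rho$ of $z$. By Rolle's theorem, fewer than $L$ points within this distance are $q$-critical.

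*Construction of $Z$.* Let $\kappa=c_1L^{-N}$, and start from $Z=\{x_0\}$. While there is a $q$-critical point $z\notin Z$, for some $q$, with $\operatorname{dist}(z,Z)\le\kappa\rho_q(z)$, add it to $Z$. Join it to a nearest earlier point by an edge of colour $q$.

Suppose this produces a tree with $L^N+1$ vertices. We claim that any subtree using at most $s$ colours has at most $L^s$ vertices. This is clear if there are no edges. Otherwise take a longest edge of the subtree, with colour $q$ and later endpoint $z$. All vertices of the subtree lie within $L^N\kappa\rho_q(z)=c_1\rho_q(z)$ of $z$. Distinct edges have distinct later endpoints, so the subtree has fewer than $L$ edges of colour $q$. Deleting them leaves at most $L$ subtrees with fewer colours, and the claim follows by induction.

Taking $s=N$ gives a contradiction. Thus the process stops with at most $L^N$ points, and the diameter of $Z$ is bounded.

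*Slow variation.* Write $d=d(x)>0$ and $J=J_x$. We claim that
$$\sup_Je_q\le C\big(\inf_Je_q+d^L\big).\tag{3.5}$$
Let $J_-$ and $J_+$ be the outer thirds of $3J$. Comparing $e_q$ with a Taylor polynomial of degree $L-1$ gives $\sup_{3J}e_q\le C(\sup_{J_\pm}e_q+d^L)$ for either sign. So (3.5) holds unless both suprema over $J_\pm$ exceed $\inf_Je_q$.

In that case $e_q$ has a local minimum at an interior point $z$ of $3J$, with $e_q(z)\le\inf_Je_q$. Note that $z\notin Z$. If $z$ is $q$-critical, then $\rho_q(z)\le2d/\kappa$ because the process has stopped. If it is not, then $\rho_q(z)^L=e_q(z)$. Taylor's formula at $z$ gives $\sup_Je_q\le C(\rho_q(z)+d)^L$, and (3.5) follows in both cases.

*Choice of $\delta$.* Set $e_{N+1}=0$. Let $q\ge1$ be the least index with $\sup_Je_q\le d^{b^q}$, and put $\delta=d^{b^{q-1}}$. If $q\le N$, then $D_q^{2q}\le e_q\le\delta^b$ on $J$, so $D_q\le\delta^{2k+2}$ there.

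If $q\ge2$, then $\sup_Je_{q-1}>\delta$. Since $d^L\le d\delta$, inequality (3.5) gives $\inf_Je_{q-1}\ge c\delta$ for small $d$. Also $e_{q-1}\le CD_{q-1}^2$. Hence $D_{q-1}\ge c\sqrt\delta\ge\delta$ on $J$ for small $d$. Thus $\delta$ separates on $J$. □

The heart of the proof is a bound that does not depend on the gaps between the roots.

**PROPOSITION 3.6.** *Let $\eta>0$. Every normalized family whose roots are everywhere at least $\eta$ apart has a $C^k$ realization on $[-1,1]$ with $\|A\|_{k,[-1,1]}\le C$, where $C$ is independent of $\eta$.*

PROOF. Let $\Gamma(\eta)$ be the supremum, over all such families, of the infimum of $\|A\|_{k,[-1,1]}$ over their $C^k$ realizations. For $\eta>4$ only degree one is possible, so $\Gamma(\eta)\le2^k$. It therefore suffices to prove
$$\Gamma(\eta)\le C+\tfrac12\Gamma(2\eta)\tag{3.7}$$
whenever $\Gamma(2\eta)$ is finite. Write $H=\Gamma(2\eta)+1$.

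Fix a family $P$ as in the statement and a point $x_0$ in $[-1,1]$. Take $Z$ from Lemma 3.4, and apply Proposition 2.3 with $w(y)=\prod_{z\in Z}(y-z)^m$. This gives a symmetric matrix polynomial $B$, of bounded degree and coefficients, with $|\lambda(B(y))-\lambda(y)|\le Cd(y)^m$ on $[-2,2]$.

*Step 1: blocks of $B$.* Suppose that $|x-x_0|\le1/2$ and that $d(x)>0$ is smaller than a suitable constant. Take $\delta$ from Lemma 3.4, and put $\theta=\delta^{k+1}$. By the choice of $m$,
$$|\lambda(B(y))-\lambda(y)|\le C\delta^{n(k+2)}\qquad(y\in J_x).\tag{3.8}$$
For each cluster $S$, let $\Pi_S(y)$ be the spectral projection of $B(y)$ for the eigenvalues with indices in $S$.

Let $I$ be an interval with $2I\subset J_x$ and $c_2\delta/2\le|I|\le c_2\delta$. We choose $c_2\le1/100$ so small that, on $2I$, both $\lambda_i(y)$ and $\lambda_i(B(y))$ stay within $\delta/8$ of the value of $\lambda_i$ at the centre of $I$. This is possible by (3.8), since $B$ is Lipschitz.

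Let $\omega_S$ be the circle of radius $\delta/2$ about this central value, for some $i$ in $S$. On $2I$ it encloses exactly the roots and eigenvalues with indices in $S$, and stays at distance at least $\delta/4$ from all roots and eigenvalues. Differentiating the resolvent gives
$$\|(t-B)^{-1}\|_{2r,2I}\le C/\delta\qquad(t\in\omega_S).\tag{3.9}$$
Hence $\|\Pi_S\|_{2r,2I}\le C$. By Lemma 3.2,
$$U^TBU=\bigoplus_S(\tau_S+E_S),$$
where $\tau_S$ is scalar, $E_S$ has trace zero, and $U,\tau_S,E_S$ have $\|\cdot\|_{2r,2I}$-norm at most $C$. The clusters have diameter at most $\theta^2$, so (3.8) gives $|E_S|\le C\theta^2$. By the second inequality in (3.1),
$$\|E_S\|_{r,2I}\le C\theta.\tag{3.10}$$

*Step 2: correcting the blocks.* On $2I$, the coefficients of $P-\det(t-B)$ are bounded by $C\delta^{n(k+2)}$, and their $r$th derivatives are bounded. Since $r\ge n(k+2)$, their $\|\cdot\|_{r,2I}$-norms are at most $C\delta^{n(k+2)}$ by (3.1). Together with (3.9), this shows that
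$$u(y,t)=\frac{P(y,t)}{\det(t-B(y))}-1$$
satisfies $\|u(\cdot,t)\|_{r,2I}\le C\theta^n$ for $t$ on $\omega_S$. For small $\delta$ the same bound holds for $\log(1+u)$. The residue theorem and integration by parts give
$$\sum_{i\in S}(\lambda_i-\tau_S)^j=\operatorname{tr}E_S^j-\frac{j}{2\pi\sqrt{-1}}\oint_{\omega_S}(t-\tau_S)^{j-1}\log(1+u)\,dt.$$
For $1\le j\le n$ this has $\|\cdot\|_{r,2I}$-norm at most $C\theta^j$. By Newton's identities, so does the $j$th coefficient of the family $P_S$ with roots $\lambda_i-\tau_S$, $i\in S$.

Map $2I$ affinely onto $[-2,2]$, compose with $\chi$, and divide the roots of $P_S$ by $C_1\theta$. For a suitable $C_1$ the resulting family is normalized. Its roots are at least $\eta/(C_1\theta)$ apart, which is at least $2\eta$ for small $\delta$. By the definition of $H$, the family $P_S$ therefore has a realization $F_S$ on $I$ with $\|F_S\|_{k,I}\le C_1H\theta$. Then
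$$A=U\Big(\bigoplus_S(\tau_S+F_S)\Big)U^T$$
realizes $P$ on $I$.

Call a $C^k$ realization *$\delta$-adapted with constant $K$* if it preserves the range of each $\Pi_S$, has there the eigenvalues $\lambda_i$, $i\in S$, and satisfies
$$|(A-B)^{(j)}|\le K\delta^{k+1-j}\qquad(0\le j\le k).$$
By (3.10), the realization just constructed is $\delta$-adapted with constant $CH$.

Conversely, any $\delta$-adapted realization on $I$ with constant $K\ge1$ has the displayed block form, with $\|F_S\|_{k,I}\le CK\theta$. Applying Lemma 3.3 to each block, we can join any two of them across $I$ by a $\delta$-adapted realization with constant $CK$.

*Step 3: assembling near $x_0$.* Take a grid of spacing $c_2\delta/2$. Apply Step 2 on intervals of length $c_2\delta$ centred at the grid points, and join neighbouring realizations between consecutive grid points. The joins take place on nonoverlapping intervals, so the constants do not accumulate. We obtain a $\delta$-adapted realization $A_x$ on $[x-d(x)/5,x+d(x)/5]$ with constant $CH$.

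The map $x\mapsto x+d(x)/8$ is an increasing homeomorphism of each component of $\mathbb R\setminus Z$, without fixed points. Choose a two-sided orbit $(x_i)$ in each component. The intervals $[x_i,x_{i+1}]$ cover that component. Consider those which meet $[x_0-s,x_0+s]$, where $s>0$ is small. Each lies in the domains of both $A_{x_i}$ and $A_{x_{i+1}}$.

Let $\delta'\le\delta$ be the two separating numbers belonging to $x_i$ and $x_{i+1}$. The $\delta'$-clusters refine the $\delta$-clusters, so both realizations are $\delta$-adapted with constant $CH$ on $[x_i,x_{i+1}]$. Join them, as in Step 2, on an interval of length $c_2\delta$ in its middle.

The result is a realization on $[x_0-s,x_0+s]\setminus Z$ with
$$|(A-B)^{(j)}(y)|\le CH\,d(y)^{k+1-j}\qquad(0\le j\le k).$$
Setting $A=B$ on $Z$ extends it to a $C^k$ realization on $[x_0-s,x_0+s]$. Since $x_0\in Z$, we have $d(y)\le s$ there. Thus, on either half $J$ of this interval,
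$$\|A\|_{k,J}\le C+CHs^{k+1},$$
with $C$ independent of $s$.

*Step 4: closing the estimate.* Let $1/s$ be an integer, and carry out the construction at every multiple $x_0$ of $s$ in $[-1,1]$. Join neighbouring realizations by Lemma 3.3. This gives a realization on $[-1,1]$ with
$$\|A\|_{k,[-1,1]}\le Cs^{-k}(1+Hs^{k+1})=Cs^{-k}+CsH.$$
Fixing $s$ with $Cs\le1/2$ proves (3.7). □

PROOF OF THEOREM 1.1. The case $n=1$ is trivial. Otherwise use the value of $r$ above with $k+1$ in place of $k$. For $0<\eta\le1$, put $P_\eta=(1+\eta\partial_t)^{n-1}P$. Its roots are at least $c_0\eta$ apart, and its coefficients are locally bounded in $C^r$, uniformly in $\eta$.

Divide the open interval by a two-sided sequence $(y_i)$, so finely that each $I_i=[y_{i-1},y_{i+1}]$ has $2I_i$ in the domain. After normalization, Proposition 3.6 gives a $C^{k+1}$ realization of $P_\eta$ on $I_i$, with a bound independent of $\eta$. Join these on the intervals $[y_i,y_{i+1}]$ by Lemma 3.3.

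The resulting realizations are locally bounded in $C^{k+1}$, uniformly in $\eta$. By the Arzelà–Ascoli theorem they converge locally in $C^k$ along some sequence $\eta\downarrow0$. The limit realizes $P$. □

## 4. The differentiable case.

To keep the hypothesis in Theorem 1.4 small, we argue directly from Bronshtein's theorem. The method of rescaling and splitting a real-rooted polynomial is familiar from Alekseevsky et al. (1998) and Parusiński and Rainer (2015).

**LEMMA 4.1.** *Let $s=\max(n,k)$, with $k\ge1$. Let $P_1,\dots,P_l$ be real-rooted families on $[-1,1]$ of total degree $n$, each with simple roots and with coefficients of $C^s$ norm at most $M$. Let $\nu(x)\in\mathbb R^n$ list their ordered roots, block by block. Suppose that $f(x,\mu)$ is symmetric in each block and has $C^k$ norm at most $1$ on $[-1,1]\times\mathbb R^n$. Then the $k$th derivative of $f(x,\nu(x))$ at $0$ is bounded by $C(n,k,M)$.*

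PROOF. We use downward induction on $l$. For $l=n$ the chain rule gives the result.

Suppose that $l<n$. Subtract from each block its mean, a $C^s$ function of $x$, and absorb this change into $f$. Then $\rho=\max_i|\nu_i(0)|$ is positive. Scaling the roots by a constant, we may assume $\rho\le1/2$. These changes affect only the constants.

Let $T$ be the Taylor polynomial of $f$ of degree $k-1$ at $(0,0)$. It is symmetric in each block. Hence $T(x,\nu(x))$ is a polynomial, with bounded coefficients, in $x$ and the coefficients of the $P_i$, and its $k$th derivative is bounded.

At $0$, the $k$th derivative of the remainder equals that of $g(x,\tilde\nu(x))$, where
$$g(x,\mu)=\rho^{-k}(f-T)(\rho x,\rho\mu),\qquad\tilde\nu(x)=\nu(\rho x)/\rho.$$
By Theorem 1.2 with $k=1$, the map $\tilde\nu$ is bounded and Lipschitz on $[-1,1]$, uniformly in $\rho$. After multiplication by a fixed radial cutoff in $\mu$, the function $g$ has bounded $C^k$ norm.

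The families with roots $\tilde\nu$ have coefficients $\rho^{-j}a_j(\rho x)$, where $j\le n\le s$. These functions and their $s$th derivatives are bounded, so their $C^s$ norms are bounded by (3.1).

One block of $\tilde\nu(0)$ has mean zero and an entry of modulus one, and so has a gap of at least $1/n$. On a fixed interval $[-c,c]$ its polynomial therefore splits into two real-rooted factors. Their coefficients have bounded $C^s$ norms, by the contour formula for power sums. Rescale this interval and apply the induction hypothesis to the $l+1$ families. □

PROOF OF THEOREM 1.4. Let $K$ be a small closed ball in $\Omega$, and first let $f$ be a symmetric polynomial. Apply Lemma 4.1, for each order up to $k$, to the restrictions of $P_\eta=(1+\eta\partial_t)^{n-1}P$ to line segments centred in $K$. Here we multiply $f$ by a fixed radial cutoff. Polarization then bounds all partial derivatives of order at most $k$.

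The composite function is a polynomial in the coefficients of $P_\eta$, so we may let $\eta\downarrow0$. We obtain
$$\|f\circ\lambda\|_{C^k(K)}\le C\|f\|_{C^k(K')},$$
where the constant $C$ and the ball $K'$ about $0$ in $\mathbb R^n$ are independent of $f$.

Near any given $\lambda(x)$, a general $f$ agrees with a symmetric $C^k$ function on $\mathbb R^n$. That function is a limit in $C^k(K')$ of symmetric polynomials. By the estimate, their compositions with $\lambda$ converge in $C^k(K)$. □

## 5. The convex and locally Lipschitz cases.

Let $P$ be of class $C^{2n-1,1}$ on $\Omega$. We apply Theorem 1.2 with $k=2$ along lines. For $y$ in a small ball and any unit vector $h$, it gives symmetric matrices $A$ and $H$ of bounded norm with
$$\lambda(y+sh)=\lambda(A+sH)+O(s^2)\qquad(|s|\le c).\tag{5.1}$$
The constants are independent of $y$ and $h$. After an orthogonal similarity we may take $A=\operatorname{Diag}\lambda(y)$.

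PROOF OF THEOREM 1.5. The function $f$ is locally Lipschitz, and $s\mapsto f(\lambda(A+sH))$ is convex (Davis 1957). So (5.1) shows that $F=f\circ\lambda$ satisfies
$$F(y+sh)+F(y-sh)-2F(y)\ge-2Cs^2.$$
Thus the continuous function $F+C|\cdot|^2$ is midpoint convex, and hence convex, on a small ball. The sum of the $j$ largest components of a vector is symmetric and convex, and $\lambda_j=\sigma_j-\sigma_{j-1}$ with $\sigma_0=0$. □

**COROLLARY 5.2.** *The ordered roots of a real-rooted family of degree $n$ and class $C^{2n-1,1}$ have gradients of locally bounded variation, and have second-order Taylor expansions almost everywhere. For a $C^{2n}$ family on an open interval, the roots can be parametrized by functions with locally absolutely continuous derivatives.*

PROOF. Convex functions have the first two properties, the second by Alexandrov's theorem. For the last statement, take the twice differentiable parametrization $\mu_1,\dots,\mu_n$ of Colombini, Orrù and Pernazza (2012). A continuous selection from finitely many differences of convex functions is again such a difference (Veselý and Zajíček 1989). Hence $\mu_i'$ has locally bounded variation. It is differentiable everywhere, with locally integrable derivative, and so is locally absolutely continuous. □

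This extends the $W^{2,1}$ regularity found by Rainer (2022) for Gårding polynomials to all $C^{2n}$ curves of real-rooted polynomials. No space $W^{2,q}$ with $q>1$ is possible in general, since there need be no $C^{1,\alpha}$ parametrization.

PROOF OF THEOREM 1.6. Divide the indices into blocks on which $\mu$ is constant. The set $\partial f(\mu)$, and its support function $f^\circ(\mu;\cdot)$, are invariant under permutations within blocks. We first prove
$$(f\circ\lambda)^\circ(x;h)\le f^\circ(\mu;\lambda'(x;h)).\tag{5.3}$$

Take $|h|=1$, and choose $y_i\to x$ and $s_i\downarrow0$ along which the difference quotients converge to the left-hand side. Let $H_i$ be the matrix in (5.1) at $y_i$. Passing to a subsequence, suppose that $H_i\to H$. In the limit,
$$\lambda(x+sh)=\lambda(\operatorname{Diag}\mu+sH)+O(s^2).$$
By first-order perturbation theory (Kato 1982), the directional derivative $\beta=\lambda'(x;h)$ exists and lists the ordered eigenvalues of the diagonal blocks of $H$.

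Let $\Phi$ be the spectral function $A\mapsto f(\lambda(A))$. By (5.1), the chosen quotients differ by $o(1)$ from those of $\Phi$ at $\operatorname{Diag}\lambda(y_i)$ in the direction $H$. Their limit is thus at most $\Phi^\circ(\operatorname{Diag}\mu;H)$. The real symmetric form of Theorem 3.3 in Lewis (1996) states that
$$\Phi^\circ(\operatorname{Diag}\mu;H)=\max_Uf^\circ\big(\mu;\operatorname{diag}(UHU^T)\big),$$
where $U$ ranges over the block-diagonal orthogonal matrices. By Schur's majorization theorem, each of these diagonals is a convex combination of permutations of $\beta$ within blocks. Since $f^\circ(\mu;\cdot)$ is convex, (5.3) follows.

For $\gamma$ in $G$, put $\mathscr D_\gamma=\sum_j(\gamma_j-\gamma_{j+1})\partial\sigma_j(x)$. If $j$ ends a block, the contour formula shows that $\sigma_j$ is $C^1$ near $x$, so $\partial\sigma_j(x)$ is a singleton. For every other $j$ the coefficient $\gamma_j-\gamma_{j+1}$ is nonnegative. Hence
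$$\alpha\mathscr D_\gamma+(1-\alpha)\mathscr D_{\gamma'}=\mathscr D_{\alpha\gamma+(1-\alpha)\gamma'}\qquad(0\le\alpha\le1).$$
Since $G$ is compact and convex, so is $\mathscr D=\bigcup_{\gamma\in G}\mathscr D_\gamma$.

Each $\sigma_j$ is semiconvex and therefore regular. The support function of $\mathscr D_\gamma$ at $h$ is thus
$$\sum_j(\gamma_j-\gamma_{j+1})\sigma_j'(x;h)=\gamma^T\beta.$$
As $\beta$ is ordered within blocks, the maximum of $\gamma^T\beta$ over $G$ equals its maximum over $\partial f(\mu)$. So the support function of $\mathscr D$ is the right-hand side of (5.3), which proves (1.7).

If $f$ is regular at $\mu$, then $f^\circ(\mu;\beta)=f'(\mu;\beta)=(f\circ\lambda)'(x;h)$. This is at most $(f\circ\lambda)^\circ(x;h)$, so equality holds throughout. □

We finish with three examples. The first two explain the restrictions in Theorems 1.1 and 1.6, and the third concerns the smoothness hypotheses.

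EXAMPLE 5.4. The family $t^2-|x|^2$ on $\mathbb R^3$ has no realization differentiable at $0$. Its derivative would embed $\mathbb R^3$ linearly in the two-dimensional space of $2\times2$ real symmetric matrices of trace zero.

EXAMPLE 5.5. Let $\lambda(x)=(1+x,-1)$ near $x=0$, and let the symmetric function $f$ equal $\min(|\mu_1-1|,|\mu_2+1|)$ near $(1,-1)$. Then $f\circ\lambda$ vanishes, while the right-hand side of (1.7) at $0$ is $[-1,1]$. So the inclusion can be strict without regularity.

EXAMPLE 5.6. Let $h$ be monic of degree $n\ge2$ with simple real roots, one positive and the rest negative. For small $a>0$ the same is true of $h+a\sin\phi$, whose positive root $g(\phi)$ is periodic and nonconstant. Put $\epsilon=e^{-1/x^2}$ and $\phi=\epsilon^{-1/k}$, and define
$$P(x,t)=\epsilon^n\big(h(t/\epsilon)+a\sin\phi\big),\qquad P(0,t)=t^n.$$
The $j$th derivative of $\epsilon^n\sin\phi$ is $O(|x|^{-3j}\epsilon^{n-j/k})$. Hence $P$ is of class $C^{nk-1,\alpha}$ for every $\alpha<1$. Its largest root is $\lambda_1=\epsilon g(\phi)$.

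Fix an integer $T>nk$, let $x_0\downarrow0$, and write $\epsilon_0=\epsilon(x_0)$. The phase $\phi$ runs through $T$ periods on an interval about $x_0$ of length $O(x_0^3\epsilon_0^{1/k})$, on which $\epsilon/\epsilon_0\to1$.

If (1.3) held with a fixed constant, its error on this interval would be $o(\epsilon_0)$. The largest eigenvalue of the matrix polynomial would then take every value in some open interval at least $T$ times. Choose such a value $t$ which is not an eigenvalue of $A_0$. Then $\det(t-\sum_j(x-x_0)^jA_j)$ is a nonzero polynomial of degree at most $n(k-1)$ with at least $T$ zeros, a contradiction. So Theorem 1.2 fails for $C^{nk-1,\alpha}$. In particular $P$ has no $C^k$ realization near $0$, and $r\ge nk$ is necessary in Theorem 1.1.

For $k=2$, the peaks of $\lambda_1$ exceed the neighbouring troughs by a fixed multiple of $\epsilon_0$. Semiconvexity would allow only $O(x_0^6\epsilon_0)$. So Theorem 1.5 fails for $C^{2n-1,\alpha}$.

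Finally take the family with $k=1$, and any integer $j\ge1$. Near $0$, let $f(\mu)=\sum_i\psi(\mu_i)$, where $\psi(t)=t^j/\log(1/t)$ for $t>0$ and $\psi(t)=0$ otherwise. Then $f$ is $C^j$, and
$$f\circ\lambda=x^2\epsilon^j\big(g(\phi)^j+o(1)\big).$$
If this were $C^j$, a polynomial of degree less than $j$ would approximate it on the interval above with error $O(x_0^{3j}\epsilon_0^j)=o(x_0^2\epsilon_0^j)$. That is impossible when $T>j$. So $C^{n-1,\alpha}$ coefficients do not suffice in Theorem 1.4 at any order. The need for $C^k$ coefficients there is seen by taking $f$ to be an elementary symmetric polynomial.
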